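# Two Neurons per Tie: The Price of an Undercomplete Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal softmax classifier represents the latent variables linearly once its width $m$ reaches the rank $n'$ of the true logit matrix. Below that width it is generically nonlinear. We ask how much loss the missing neurons cost when labels are nearly clean. We scale the true logits by $\beta$, so that the Bayes error has order $1/\beta$. For dense latents, every teacher in general position, and $2\le m<n'$, we prove that the optimal excess cross-entropy is $(c_m+o(1))\,\beta^{-\lfloor m/2\rfloor}$, whereas linear encoders stay at constant loss. The exponent is independent of the teacher, its rank, and the number of classes. We give a variational formula for $c_m$ in which the data enter only through the frequencies of $(\lfloor m/2\rfloor+1)$-way disagreements between annotators. The lower bound is topological and needs no genericity. For $k$-sparse latents, the exponent equals $k$ at every width $2k\le m<n'$. At exact capacity, the loss detects the linear structure of the teacher only at order $\beta^{-n'}$. Without knowledge of the mixing or the prior, finding that structure takes $\Omega(\beta^{n'})$ labeled examples.

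## 1 Introduction

Two neurons are enough to separate any number of classes: place the class vectors on a circle and point the representation at the correct one. Identifiability theory asks for many more. Zhou and Klindt [1] study labels drawn from a softmax of linear functions of the latents, with a logit matrix of rank $n'$. With $m\ge n'$ neurons, the part of an optimal representation that the readout sees is linear in the latents. With $m<n'$, the optimum is generically nonlinear. Their experiments plot the excess loss against $m$, but their theory does not say how large it is.

The size matters because, in this theory, the loss is what pushes a network toward the true latents. We therefore ask: *as labels become cleaner, how fast does the price of missing neurons vanish, and what determines it?* One might expect the rate to involve the deficit $n'-m$ or the discarded singular values. It involves neither.

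The rate is set by *ties*. Inputs on which $j+1$ classes compete make up a fraction of order $\beta^{-j}$ of the data. Each additional pair of neurons lets a network fit ties with one more class. No undercomplete network can do better, however few ties the teacher has.

**Contributions.** **1.** We find the loss exponent of every fixed readout (Theorem 4.1). **2.** We show that every undercomplete readout misses a low-order tie (Theorem 4.2). **3.** We derive the optimal exponent and leading constant for dense latents (Theorem 4.3). **4.** We show that the exponent saturates for sparse latents (Theorem 4.4). **5.** We determine the order at which the loss detects linear structure at exact capacity, and deduce a sample lower bound (Theorem 4.5).

## 2 Related Work

**Exact and Approximate Identifiability.** Equal softmax posteriors imply linearly related representations under diversity conditions [1, 2, 3]. Nielsen et al. [4] showed that a small KL divergence does not. A later bound [5] controls logits by the KL divergence, with a factor of roughly the inverse of the smallest class probability. For bounded latents, that factor is exponential in $\beta$. We control the readout rather than all logits, and find the sharp factor, which is polynomial.

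**Softmax Bottlenecks and Polytopes.** The rank obstruction is known as the softmax bottleneck [6]. Its loss has a maximum-entropy description [7, 8], and two dimensions suffice for top-1 probabilities [9]. Zucchet et al. [10] use cyclic polytopes and Radon's theorem to obtain the width threshold $2j$ for distributions on $j$ tokens. Wang et al. [11] show that retrieving all subsets of at most $j$ among $N$ items takes dimension $\min(2j,N-1)$. Our upper bounds use the same classical moment curve. Their lower bounds concern the family of all such subsets, while a low-rank teacher may have only $O(N)$ ties.

**Relation to Our Results.** Theorem 4.2 adapts Grünbaum's argument that the middle skeleton of a polytope determines its dimension [12, Chapters 11–12]. It extends the threshold of [11] from $n'=N-1$ to every rank. Decision-boundary layers also appear in an analysis of softmax training dynamics [13]. To our knowledge, the loss exponents, the limiting variational problem, and the sample bound below are new.

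## 3 Data Generating Processes

We use the discriminative model of [1]. Latents $z\in\mathbb R^n$ produce inputs $x=g(z)$, where $g$ is a homeomorphism onto its image. Labels in $\mathcal Y=\{1,\dots,N\}$ follow
$$p_\beta(z)=\operatorname{softmax}(\beta Wz).$$
The *teacher* $W\in\mathbb R^{N\times n}$ has rank $n'\ge2$, and its rows $w_y$ sum to zero. It is in *general position* if any $n'+1$ rows are affinely independent. This holds for almost every teacher of rank $n'$.

A student has a readout $U\in\mathbb R^{N\times m}$ with rows $u_y$, and a continuous encoder $f$. The composite $h=f\circ g$ can be any continuous map. The excess cross-entropies of a readout and of a width are
$$\mathcal E_\beta(U)=\inf_h\mathbb E\,\mathrm{KL}\big(p_\beta(Z)\,\|\,\operatorname{softmax}(Uh(Z))\big),\qquad \mathcal E_m^*(\beta)=\inf_{U\in\mathbb R^{N\times m}}\mathcal E_\beta(U).$$
For a single distribution $p$, write $D_U(p)=\inf_v\mathrm{KL}(p\,\|\operatorname{softmax}(Uv))$. Throughout, $\beta\to\infty$ with the teacher and the prior fixed.

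### 3.1 Dense Setting

The prior has a continuous density with $0<\rho(z)\le C(1+|z|)^{-n-1}$. Every nondegenerate Gaussian qualifies.

### 3.2 Sparse Setting

A random support $T$ of size $k$ is drawn, and each coordinate belongs to it with positive probability. Given $T$, the active entries have a bounded density that is bounded away from zero on some cube $[0,a]^T$. For each possible $T$, any $k+1$ rows of the column submatrix $W_T$ are affinely independent. This covers the exponential amplitudes and random teachers in the sparse experiments of [1].

### 3.3 Ties

A *tie* is the set of labels maximizing some nonzero vector $Wz$. Ties are the label sets of the proper faces of the polytope $P=\operatorname{conv}\{w_y\}$. In general position these faces are simplices. Every nonempty subset of a tie is then a tie, and every tie lies in one of size $n'$.

A readout *ranks $F$ first* if some $v$ satisfies $(Uv)_a>(Uv)_b$ for all $a\in F$ and $b\notin F$. It *exposes* $F$ if the rows $u_y$, $y\in F$, are affinely independent and $F$ is exactly the set of maximizers of some $Uv$. Nonempty subsets of exposed sets are exposed.

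Assume general position, and let $|F|=j+1\le n'+1$. Fix a reference label $y_0\in F$. Let $S_F\in\mathbb R^{j\times n}$ have rows $w_y-w_{y_0}$ for $y\in F\setminus\{y_0\}$. For $s\in\mathbb R^j$, let $\pi_F(s)$ be the distribution supported on $F$ with logits $(0,s)$. In the dense setting, for $1\le j<n'$, define
$$K_F=\{z:\arg\max Wz=F\},\qquad \gamma_F=\det(S_FS_F^\top)^{-1/2}\int_{K_F}\rho .$$
The integral uses Lebesgue measure on $\ker S_F$, in which $K_F$ is open. Thus $\gamma_F$ is finite, and it is positive exactly when $F$ is a tie.

These weights are observable. If $j+1$ annotators label the same input independently, then
$$\Pr\big[\{Y_0,\dots,Y_j\}=F\big]=\big((j+1)\gamma_F+o(1)\big)\beta^{-j}.\tag{1}$$
The Bayes error is $\Theta(1/\beta)$. Both facts are proved after Lemma A.4.

## 4 Theory

We first compute the loss of a given readout. We then find the best readout below capacity, and finally return to exact capacity.

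### 4.1 The Loss of a Fixed Readout

The *depth* $d(U)$ is the largest $j\in\{0,\dots,n'\}$ such that $U$ exposes every tie with at most $j$ labels. The failure of $U$ to contain the teacher linearly is measured by
$$\delta(U)=\min_{A,b}\|W-UA-\mathbf 1b^\top\|_{\mathrm F}.$$

**Theorem 4.1 (Depth is the exponent).** *Assume the dense setting and general position, and let $U$ have any width. If $\delta(U)=0$, then $\mathcal E_\beta(U)=0$. Otherwise*
$$\mathcal E_\beta(U)=\Theta(\beta^{-d(U)}).$$
*Moreover, there are $c,\beta_0>0$, independent of $U$, such that for $\beta\ge\beta_0$,*
$$\mathcal E_\beta(U)\ge c\,\beta^{-d(U)}\ \text{ if }d(U)<n',\qquad \mathcal E_\beta(U)\ge c\,\delta(U)^2\beta^{-n'}\ \text{ always}.\tag{2}$$

See Supplement A.3 for the proof.

> **TL;DR:** The smallest tie that a readout fails to expose determines the order of its loss.

### 4.2 An Obstruction below Capacity

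**Theorem 4.2 (A missing tie).** *Let $W$ be any teacher, let $2\le m<n'$, and let $U\in\mathbb R^{N\times m}$. Some face of $P$ of dimension at most $\lfloor m/2\rfloor$ has a label set that $U$ does not rank first.*

*In general position it follows that $d(U)\le\lfloor m/2\rfloor$. Also, for $j\ge1$, the least width that can rank first every tie with at most $j$ labels is exactly $\min(2j,n')$.*

See Supplement A.4 for the proof.

> **TL;DR:** Below capacity, fitting only the teacher's $j$-way ties takes as many neurons as fitting all $j$-subsets.

### 4.3 The Price of Missing Neurons

#### 4.3.1 Dense Latents

**Theorem 4.3 (Two neurons per order).** *Assume the dense setting and general position. Let $2\le m<n'$ and $r=\lfloor m/2\rfloor$. Then*
$$\lim_{\beta\to\infty}\beta^{r}\,\mathcal E_m^*(\beta)=c_m:=\inf_{U\in\mathbb R^{N\times m}}\ \sum_{\substack{F\text{ a tie}\\|F|=r+1}}\gamma_F\int_{\mathbb R^r}D_U(\pi_F(s))\,ds,\tag{3}$$
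*and $0<c_m<\infty$. Even without general position, $\mathcal E_m^*(\beta)=\Omega(\beta^{-r})$, and the best student with a linear encoder $h(z)=Az$ has excess loss $\Theta(1)$.*

See Supplement A.5 for the proof.

By (1), two processes with the same limiting frequencies of $(r+1)$-way disagreements have the same $c_m$. By (2) and Theorem 4.2, every readout within a fixed factor of optimal has depth exactly $r$ once $\beta$ is large. Its polytope therefore contains a copy of the $(r-1)$-skeleton of $P$.

> **TL;DR:** The optimal excess loss scales as the Bayes error to the power $\lfloor m/2\rfloor$. Going from $2r$ to $2r+1<n'$ neurons can change only the constant. Nonlinear encoders beat linear ones by an unbounded factor.

#### 4.3.2 Sparse Latents

**Theorem 4.4 (Saturation).** *In the sparse setting, $\mathcal E_m^*(\beta)=\Theta(\beta^{-k})$ whenever $2k\le m<n'$.*

See Supplement A.6 for the proof.

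> **TL;DR:** For $k$-sparse latents, $2k$ neurons achieve the same rate as $n'-1$.

### 4.4 Linear Structure at Exact Capacity

Let $m=n=n'$ and $N\ge n+2$. Call a nonzero $V\in\mathbb R^{N\times n}$ *transverse* if its columns are orthogonal to $\mathbf 1$ and to the columns of $W$. No linear change of latents turns $W$ into $W+V$. A homeomorphism nearly does.

**Theorem 4.5 (Resolution of linear identifiability).** *Assume the dense setting and general position. For every sufficiently small transverse $V$, there is a homeomorphism $\phi$ of $\mathbb R^n$, independent of $\beta$, such that*
$$\mathrm{KL}\big(p_\beta(z)\,\|\operatorname{softmax}(\beta(W+V)\phi(z))\big)\le C\|V\|_{\mathrm F}^2\,e^{-c\beta|z|}\quad\text{for all }z.\tag{4}$$
*With constants independent of $V$,*
$$\mathcal E_\beta(W+V)=\Theta\big(\|V\|_{\mathrm F}^2\,\beta^{-n'}\big).$$
*The processes $(Z,g,W)$ and $(\phi(Z),g\circ\phi^{-1},W+V)$ have the same input distribution. Distinguishing them with error probability at most $1/4$ under each requires $\Omega(\beta^{n'}/\|V\|_{\mathrm F}^2)$ independent labeled examples.*

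See Supplement A.7 for the proof. Both processes belong to the discriminative model of [1], which allows any prior.

> **TL;DR:** The evidence that separates nearby, linearly inequivalent teachers lies in a fraction of order $\beta^{-n'}$ of the inputs.

### 4.5 Summary

| Latents | Student | Excess loss |
|---|---|---|
| Dense | Linear encoder, $2\le m<n'$ | $\Theta(1)$ |
| Dense | Optimal, $2\le m<n'$ | $(c_m+o(1))\beta^{-\lfloor m/2\rfloor}$ |
| $k$-sparse | Optimal, $2k\le m<n'$ | $\Theta(\beta^{-k})$ |
| Dense | All ties exposed, $\delta(U)>0$ | $\Theta(\beta^{-n'})$ |
| Either | Optimal, $m\ge n'$ | $0$ |

## 5 Examples

**Four classes, two neurons.** If $N=4$ and $n'=3$, all six pairs are ties. A square readout produces product distributions on two bits. It fits the four sides exactly. On a diagonal with probabilities $(t,1-t)$, it loses the binary entropy $H_2(t)$. Since $\int_0^1\frac{H_2(t)}{t(1-t)}\,dt=\pi^2/3$,
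$$c_2\le\frac{\pi^2}{3}\min\{\gamma_{12}+\gamma_{34},\ \gamma_{13}+\gamma_{24},\ \gamma_{14}+\gamma_{23}\}.$$

**Many classes, few ties.** A stacked polytope of fixed dimension has $O(N)$ faces. A readout of width $2r$ can expose order $N^r$ sets of size $r+1$. For $r\ge2$, counting would suggest ample room for the teacher's ties. Theorem 4.2 shows that they still cannot all be exposed when $2r<n'$.

**A prediction.** The Gaussian undercomplete experiment of [1] has $n'=8$ and $N=64$. If its logits are scaled up, the optimal losses at $m=2,4,6$ have asymptotic log–log slopes $-1,-2,-3$. We have not run this experiment.

## 6 Limitations

**Asymptotics.** We hold $N$ and $n'$ fixed. The constants, and the scale at which the limit becomes accurate, may grow quickly with both. We do not solve (3) in closed form. **Unrestricted students.** We impose no norm or sign constraints and do not analyze training. **Causal direction.** The power laws need prior mass near decision boundaries. For any process, Lemma A.2(b) and the moment curve give $\mathcal E_2^*\le C_N\sqrt{\text{Bayes error}}$. A generative process with exponentially small class overlap therefore has exponentially small loss. **Open cases.** We do not determine the exact exponent for degenerate teachers, or for sparse latents with $m<2k$.

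## 7 Discussion

The threshold $m=n'$ of [1] separates zero loss from positive loss. With nearly clean labels, the positive side has its own structure. Lowering the loss first forces a readout to reproduce the vertices of the teacher's polytope, then its edges, and then its higher faces. An undercomplete network stops halfway through its own dimension. Linear agreement with the teacher is enforced last, at order $\beta^{-n'}$. A small excess loss is thus good evidence that a readout can represent the common confusions between classes, but much weaker evidence that it has found the linear geometry of the latents.

# Supplement

## A Proofs

### A.1 Conventions and Cited Results

Positive constants $c,C$ may change between lines and never depend on $\beta$. Let $\Lambda_U=\operatorname{col}(U)+\mathbb R\mathbf 1$, and let $\Pi$ project orthogonally onto $\Lambda_U^\perp$. The student's predictions are the softmaxes of vectors in $\Lambda_U$, and $\delta(U)=\|\Pi W\|_{\mathrm F}$. Let $\sigma$ be the smallest nonzero singular value of $W$. Changing the reference label of $F$ changes $s$ by a linear map of determinant $\pm1$, so volumes in $s$ do not depend on that choice.

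We use Pinsker's inequality, $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$, and two topological results. Here $\Delta^d$ is the $d$-simplex, and the $r$-skeleton is the union of all faces of dimension at most $r$.

**(T1) Grünbaum [12, §11.1].** For every $d$-polytope $P$, there is a homeomorphism $\psi:\Delta^d\to P$ that maps each face onto a union of faces.

**(T2) Van Kampen–Flores [14, §5.1].** Under every continuous map from the $r$-skeleton of $\Delta^{2r+2}$ to $\mathbb R^{2r}$, some two disjoint faces have intersecting images.

### A.2 General Lemmas

**Lemma A.1 (Pointwise loss).** *The function $D_U$ is upper semicontinuous, $0\le D_U\le\log N$, and $\mathcal E_\beta(U)=\mathbb E D_U(p_\beta(Z))$. If $\|\theta\|_\infty\le1$, then*
$$D_U(\operatorname{softmax}\theta)\ge c\,|\Pi\theta|^2,\tag{5}$$
*where $c$ depends only on $N$.*

*Proof.* An infimum of continuous functions is upper semicontinuous, and $v=0$ gives the upper bound. For positive $p$, restrict $v$ to the orthogonal complement of $\{v:Uv\in\mathbb R\mathbf 1\}$. There the objective is coercive and has positive definite Hessian. Its minimizer is continuous in $p$ by the implicit function theorem, so it defines an admissible encoder.

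For (5), put $p=\operatorname{softmax}\theta$ and $a=e^{-2}/(2N)$, so that every $p_y\ge2a$. Let $q$ be a student prediction. If $\|p-q\|_1\le a$, then $|\Pi\theta|\le|\log p-\log q|\le\|p-q\|_1/a$. Otherwise $|\Pi\theta|\le\sqrt N\le\sqrt N\|p-q\|_1/a$. Apply Pinsker's inequality. ∎

Let $i\in G\subseteq\mathcal Y$. A *$(G,i)$-probe* is a vector $\eta\in\Lambda_U$ with
$$|\eta_y-\mathbb 1[y=i]|\le\tfrac1{4N}\ \text{ on }G,\qquad\eta_y\le0\ \text{ off }G.$$
A *$(G,i)$-test* is a distribution $p$ with
$$|\log(p_y/p_i)+1|\le\tfrac1{8N}\ \text{ on }G\setminus\{i\},\qquad p_y\le e^{-2}p_i\ \text{ off }G.$$

**Lemma A.2 (Probes).**

*(a) The readout exposes $G$ if and only if it has a $(G,i)$-probe $\eta^i$ for every $i\in G$.*

*(b) Suppose these probes exist. Let $p_y\ge\tau>0$ on $G$ and $p_y\le\tau$ off $G$. If $B\ge0$ and every $\eta^i$ is at least $-B$ on the support of $p$, then $D_U(p)\le3N^2(1+B)\sqrt\tau$.*

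*(c) There is $\epsilon_0\in(0,1)$, depending only on $N$, with the following property. If $p$ is a $(G,i)$-test and a student prediction $q$ has $\mathrm{KL}(p\|q)<\epsilon_0$, then $\log q+(1-\log q_i)\mathbf 1$ is a $(G,i)$-probe.*

*Proof.* (a) If $G$ is exposed, affine independence gives a vector of $\Lambda_U$ equal to $\mathbb 1[y=i]$ on $G$. Add a large multiple of a vector of $\Lambda_U$ that is zero on $G$ and negative elsewhere.

Conversely, let $M$ have columns $\eta^i|_G$. In the $\ell_\infty$ operator norm, $\|M-I\|\le1/4$, so $\|M^{-1}-I\|\le1/3$. Invertibility gives affine independence. The entries of $M^{-1}\mathbf 1$ are positive, so $\sum_i(M^{-1}\mathbf 1)_i\eta^i$ equals $1$ on $G$ and is nonpositive elsewhere.

(b) Put $L=\log(1/\tau)$, and $b_y=2L+\log p_y\in[L,2L]$ for $y\in G$. Then $\alpha=M^{-1}b$ has entries in $[0,3L]$. The vector $\eta=\sum_i\alpha_i\eta^i-2L\mathbf 1$ equals $\log p$ on $G$. It is at most $-2L$ off $G$, and at least $-(3NB+2)L$ on the support of $p$. Hence
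$$D_U(p)\le\sum_{y\notin G}p_y(\log p_y-\eta_y)+\log\sum_ye^{\eta_y}\le N(3NB+2)\tau L+N\tau^2.$$
Both $\tau L$ and $\tau^2$ are at most $\sqrt\tau$.

(c) A test has $p_i\ge1/N$ and $p_y\ge e^{-2}/N$ on $G$. For small $\epsilon_0$, Pinsker's inequality gives $|\log(q_y/p_y)|\le1/(16N)$ on $G$ and $q_y\le q_i/e$ off $G$. These imply the probe conditions. ∎

In the next two lemmas, assume the dense setting and general position, and fix $1\le j\le n'$. For $|F|=j+1$, let $\Omega_F$ be the set of $z$ at which every logit in $F$ exceeds every logit outside $F$. These sets partition $\mathbb R^n$ up to a null set. Call a function $\varphi\ge0$ on distributions *$j$-localized* if
$$\varphi(p_\beta(z))\le Ce^{-c\beta\|S_Fz\|_\infty}\quad\text{for all }\beta>0,\ |F|=j+1,\ z\in\Omega_F.$$

**Lemma A.3 (Localization).** *If $d(U)\ge j$, then $D_U$ is $j$-localized, with constants that may depend on $U$.*

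*Proof.* Fix probes for all ties of size at most $j$. Let $z\in\Omega_F$. The case $Wz=0$ is trivial. Otherwise sort the labels by decreasing logit. Let $G$ be the longest initial segment that is a tie of size at most $j$. It is nonempty. Let $y_+$ be the next label, and put $t=\max Wz-(Wz)_{y_+}$. Lemma A.2(b), with $\tau=p_\beta(z)_{y_+}\le e^{-\beta t}$, bounds the loss by $Ce^{-\beta t/2}$.

If $|G|=j$, then $G\cup\{y_+\}=F$ and $t\ge\|S_Fz\|_\infty$. Otherwise $G\cup\{y_+\}$ lies in no tie. The continuous function $\theta\mapsto\max\theta-\min_{G\cup\{y_+\}}\theta$ is then positive on the unit sphere of $\operatorname{col}(W)$. By compactness and homogeneity, $t\ge c|Wz|\ge c'\|S_Fz\|_\infty$. ∎

**Lemma A.4 (Boundary layers).** *Let $\varphi$ be upper semicontinuous and $j$-localized. Then $\mathbb E\varphi(p_\beta(Z))=O(\beta^{-j})$. If $j<n'$, then*
$$\limsup_{\beta\to\infty}\beta^j\,\mathbb E\varphi(p_\beta(Z))\le\sum_{\substack{F\text{ a tie}\\|F|=j+1}}\gamma_F\int\varphi(\pi_F(s))\,ds.$$
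*If $\varphi$ is also continuous, the limit exists and equality holds.*

*Proof.* On $\Omega_F$, substitute $z=\zeta+\beta^{-1}S_F^+s$, where $\zeta\in\ker S_F$ and $S_F^+$ is the pseudoinverse. This gives
$$\beta^j\,\mathbb E\varphi(p_\beta(Z))=\sum_{|F|=j+1}\det(S_FS_F^\top)^{-1/2}\iint\mathbb 1_{\Omega_F}(z)\,\varphi(p_\beta(z))\,\rho(z)\,d\zeta\,ds.\tag{6}$$
Since $|z|\ge|\zeta|$, the integrand is at most $Ce^{-c\|s\|_\infty}(1+|\zeta|)^{-n-1}$. This is integrable, which proves the first claim.

Let $j<n'$. By general position, for almost every $\zeta$, no label outside $F$ shares the common logit of $F$. If an outside logit is larger, then $z\notin\Omega_F$ for large $\beta$. Otherwise $\zeta\in K_F$. In that case $z\in\Omega_F$ for large $\beta$, $p_\beta(z)\to\pi_F(s)$, and $\rho(z)\to\rho(\zeta)$. Apply the reverse Fatou lemma, or dominated convergence when $\varphi$ is continuous. ∎

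The $(j+1)$-st largest probability is $j$-localized, and hence so is $\varphi(p)=(j+1)!\prod_{y\in F}p_y$. The Jacobian of $s\mapsto(\pi_F(s)_y)_{y\in F\setminus\{y_0\}}$ is $\prod_{y\in F}\pi_F(s)_y$, and its image has volume $1/j!$. This proves (1). Taking $j=1$ and $\varphi(p)=1-\max p$ gives the order of the Bayes error.

### A.3 Depth Is the Exponent

*Proof of Theorem 4.1.*

**1. Upper bounds.** If $\delta(U)=0$, a linear encoder is exact. If $d(U)=0$, use $D_U\le\log N$. If $d(U)\ge1$, Lemmas A.3 and A.4 give $O(\beta^{-d(U)})$.

**2. An unexposed tie.** Let $j=d(U)<n'$. Some tie $F$ of size $j+1$ is not exposed, so for some $i\in F$ there is no $(F,i)$-probe. By Lemma A.2(c), $D_U(p)\ge\epsilon_0$ for every $(F,i)$-test $p$.

Use the coordinates of (6) with reference label $i$, omitting $s$ if $j=0$. Restrict $\zeta$ to a fixed closed ball in the open cone $\{\zeta:\arg\max W\zeta=F\}\subseteq\ker S_F$, and require $\|s+\mathbf 1\|_\infty\le1/(8N)$. For large $\beta$, every resulting $p_\beta(z)$ is such a test, and these inputs have probability at least $c\beta^{-j}$. There are finitely many pairs $(F,i)$, so the constants are independent of $U$.

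**3. Bounded logits.** Write $z=t/\beta+\zeta$, with $t$ in the row space of $W$ and $\zeta\in\ker W$. Restrict to $|\zeta|\le1$ and $|t|\le a$, where $a$ is small enough that $\|Wt\|_\infty\le1$. The density is bounded below there, so (5) gives
$$\mathcal E_\beta(U)\ge c\beta^{-n'}\int_{|t|\le a}|\Pi Wt|^2\,dt=c'\beta^{-n'}\delta(U)^2.\qquad∎$$

### A.4 A Missing Tie

*Proof of Theorem 4.2.* Put $r=\lfloor m/2\rfloor$, and identify faces of $P$ with their label sets. Suppose that every face $F$ of dimension at most $r$ is ranked first by some vector $v_F$.

**1. A map to the sphere.** Send the barycenter of each such face to $v_F$. Extend affinely over the barycentric subdivision to obtain a continuous map $v$ on the $r$-skeleton of $P$.

If $w$ lies in such a face $F$, then $v(w)$ is a convex combination of $v_{F_0},\dots,v_{F_\ell}$ for a chain $F_0\subset\dots\subset F_\ell\subseteq F$. Under each of these vectors, a label of $F_0$ beats every label outside $F$. Therefore
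$$\arg\max Uv(w)\subseteq F.$$
In particular $v(w)\ne0$, and $v/|v|$ sends disjoint faces to disjoint subsets of $S^{m-1}$.

**2. Reduction to a simplex.** Take $\psi$ from (T1). It preserves dimension, so it maps the $r$-skeleton of $\Delta^{n'}$ into that of $P$. Disjoint faces go to disjoint unions of faces. Thus $\omega=(v/|v|)\circ\psi$ also sends disjoint faces to disjoint sets.

**3. Odd width.** If $m=2r+1$, then $n'\ge2r+2$. The image of $\omega$ lies in finitely many linear subspaces of dimension at most $r+1<m$, so it misses a point of $S^{2r}$. Restrict to a face $\Delta^{2r+2}$ and project stereographically from that point. This contradicts (T2).

**4. Even width.** If $m=2r$, then $n'\ge2r+1$. Restrict to a face $\Delta^{2r+1}$ and adjoin a new vertex $a$. On the $r$-skeleton of the resulting $\Delta^{2r+2}$, define
$$(1-t)a+tw\ \longmapsto\ t\,\omega(w)\in\mathbb R^{2r}.$$
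Of two disjoint faces, at least one omits $a$ and so maps into the unit sphere. A common image point would therefore have $t=1$ in both faces, which Step 2 excludes. This again contradicts (T2).

**5. Consequences.** In general position, the missing tie has at most $r+1$ labels, so $d(U)\le r$. This also rules out every width $2\le m<\min(2j,n')$. Width one fails because it ranks at most two singletons first, while $P$ has at least three vertices.

Width $n'$ suffices by a rank factorization of $W$. For width $2j$, take the *moment curve* $u_y=(y,y^2,\dots,y^{2j})$. For $1\le|G|\le j$, the vector with entries $-\prod_{a\in G}(y-a)^2$ lies in $\Lambda_U$ and is maximal exactly on $G$. The corresponding rows are affinely independent by the Vandermonde determinant. So this readout exposes every set of at most $j$ labels. ∎

### A.5 Two Neurons per Order

*Proof of Theorem 4.3.* Let $\Psi(U)$ denote the sum in (3). Let $\Psi_R(U)$ be the same sum with the integrals restricted to $\|s\|_\infty\le R$. Good readouts may degenerate as $\beta$ grows, so the estimates in Steps 1, 3 and 5 are uniform in $U$.

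**1. A lower bound for every teacher.** For each face $F$ of dimension at most $r$, fix a point whose maximizing labels are exactly $F$. Fix a small ball around it on which all other labels trail by a positive margin. The row differences within $F$ span at most $r$ dimensions. Hence, with probability at least $c\beta^{-r}$, $Z$ lies in this ball and the entries of $\beta WZ$ on $F$ differ by at most one. For large $\beta$, the posterior there satisfies
$$\min_Fp-\max_{\mathcal Y\setminus F}p\ge\frac1{3N}.$$
Given $U$, choose $F$ by Theorem 4.2. Every prediction $q$ has $q_a\le q_b$ for some $a\in F$ and $b\notin F$, so $\|p-q\|_1\ge1/(3N)$ on this event. Pinsker's inequality gives $\mathcal E_m^*(\beta)\ge c\beta^{-r}$.

**2. Finiteness.** Assume general position in Steps 2–5. The smallest entry of $\pi_F(s)$ on $F$ is at most $e^{-\|s\|_\infty}$. Take the moment curve of width $2r$, with a zero column added if $m$ is odd. Apply Lemma A.2(b) to the $r$ most likely labels. This gives $D_U(\pi_F(s))\le Ce^{-\|s\|_\infty/2}$, so $c_m<\infty$.

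**3. Uniform tails.** We claim that for each $\lambda<\infty$ there are $R_0$ and $C_\lambda$ with the following property. If $\Psi_{R_0}(U)\le\lambda$, then $d(U)\ge r$ and
$$D_U(\pi_F(s))\le C_\lambda e^{-\|s\|_\infty/2}\quad\text{for all }s\text{ and all ties }F\text{ of size }r+1.\tag{7}$$

Write such a tie as $F=G\cup\{y_+\}$ with $|G|=r$, and fix $i\in G$. Consider the distributions on $F$ with logits
$$\theta_i=1,\qquad|\theta_y|\le\tfrac1{8N}\ \ (y\in G\setminus\{i\}),\qquad1-R_0\le\theta_{y_+}\le-1.$$
They are all $(G,i)$-tests. They fill a set of volume $(4N)^{1-r}(R_0-2)$ inside $\|s\|_\infty\le R_0$. Let $\gamma_{\min}$ be the least weight of a tie of size $r+1$, and choose $R_0$ so that
$$\epsilon_0\,\gamma_{\min}(4N)^{1-r}(R_0-2)>\lambda.$$
Then one of these tests $p$ has a prediction $q$ with $\mathrm{KL}(p\|q)<\epsilon_0$. Lemma A.2(c) turns $q$ into a probe $\eta^i$.

The cross-entropy of $p$ and $q$ is at most $1+\log N$, and $p_{y_+}\ge e^{-R_0}/N$. Therefore
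$$\eta^i_{y_+}\ge\log q_{y_+}\ge-B,\qquad B:=Ne^{R_0}(1+\log N).$$
Thus every $r$-subset of $F$ has probes bounded below by $-B$ on $F$, where $B$ is independent of $U$. Lemma A.2(b), applied as in Step 2, gives (7). These subsets are exposed by Lemma A.2(a). Every tie of size at most $r$ lies in one of them for some $F$, so $d(U)\ge r$.

**4. The upper limit.** If $\Psi(U)<\infty$, Step 3 gives $d(U)\ge r$. Lemmas A.3 and A.4 then give $\limsup\beta^r\mathcal E_\beta(U)\le\Psi(U)$. Taking the infimum over $U$ yields $\limsup\beta^r\mathcal E_m^*(\beta)\le c_m$. With Step 1, this also proves $c_m>0$.

**5. The lower limit.** If $p=(1-\epsilon)\pi+\epsilon\pi'$, where $\pi$ and $\pi'$ have disjoint supports, then
$$\mathrm{KL}(p\|q)=(1-\epsilon)\mathrm{KL}(\pi\|q)+\epsilon\,\mathrm{KL}(\pi'\|q)-H_2(\epsilon).$$
Hence $D_U(p)\ge D_U(\pi)-\epsilon\log N-H_2(\epsilon)$ for every $U$.

Fix $R$. In the change of variables (6), with $j=r$ and $\varphi=D_U$, keep only ties $F$, points $\zeta\in K_F$, and $\|s\|_\infty\le R$. The posterior conditioned on $F$ is exactly $\pi_F(s)$, and its mass $\epsilon_\beta$ outside $F$ tends to zero. The integrand is at least $\rho(\zeta)D_U(\pi_F(s))$ minus
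$$\big|\rho(\zeta)-\mathbb 1_{\Omega_F}(z)\rho(z)\big|\log N+\rho(z)\big(\epsilon_\beta\log N+H_2(\epsilon_\beta)\big).$$
This error is independent of $U$, tends to zero pointwise, and is at most $C(1+|\zeta|)^{-n-1}$. By dominated convergence,
$$\liminf_{\beta\to\infty}\beta^r\mathcal E_m^*(\beta)\ge\inf_U\Psi_R(U).$$
Now apply Step 3 with $\lambda=c_m$, and let $R\ge R_0$. Each $U$ either has $\Psi_R(U)>c_m$ or satisfies (7). Since $\Psi(U)\ge c_m$, in both cases
$$\Psi_R(U)\ge c_m-C\int_{\|s\|_\infty>R}e^{-\|s\|_\infty/2}\,ds,$$
with $C$ independent of $U$ and $R$. Letting $R\to\infty$ proves (3).

**6. Linear encoders.** Let $A\in\mathbb R^{m\times n}$. Since $m<n'$, the row space of $W$ contains a unit vector $\xi\in\ker A$. The vector $W\xi$ has zero sum and norm at least $\sigma$. It therefore has an entry at least $a:=\sigma N^{-3/2}$ and an entry at most $-a$. Let $G$ be the set of labels on which it is positive.

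Take $\zeta$ in a fixed ball around zero on which $\|W\zeta\|_\infty\le a/4$. The teacher gives $G$ probability at least $1-Ne^{-\beta a/2}$ at $\zeta+\xi$, and at most $Ne^{-\beta a/2}$ at $\zeta-\xi$. The student makes the same prediction at both points. By Pinsker's inequality, the two losses sum to at least a positive constant for large $\beta$. The density is bounded below on a fixed ball containing all these points. Integrating over $\zeta$ gives a positive lower bound independent of $A$ and $U$. The zero encoder gives the upper bound $\log N$. ∎

### A.6 Saturation

*Proof of Theorem 4.4.*

**1. Upper bound.** Use the moment curve of width $2k$, padded with zeros. For $z$ supported on $T$, affine independence implies that any $k+1$ entries of $Wz$ have range at least $c|z|$. So the $(k+1)$-st largest posterior probability is at most $e^{-c\beta|z|}$. Lemma A.2(b), applied to the top $k$ labels, gives $D_U(p_\beta(z))\le Ce^{-c\beta|z|/2}$. Integrating against a bounded density on $\mathbb R^T$ gives $O(\beta^{-k})$.

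**2. Lower bound.** Choose $a$ small enough that $\|W_Tt\|_\infty\le1$ on $[0,a]^T$ for every possible support. By (5), every readout satisfies, for $\beta\ge1$,
$$\mathcal E_\beta(U)\ge c\beta^{-k}\sum_T\int_{[0,a]^T}|\Pi W_Tt|^2\,dt\ge c'\beta^{-k}\|\Pi W\|_{\mathrm F}^2.$$
The last step holds because a cube has a positive definite second-moment matrix and the supports cover all coordinates. The columns of $W$ are orthogonal to $\mathbf 1$, so $W-\Pi W$ has rank at most $m<n'$. The Eckart–Young theorem gives $\|\Pi W\|_{\mathrm F}\ge\sigma$. ∎

### A.7 Resolution of Linear Identifiability

*Proof of Theorem 4.5.* Put $W'=W+V$ and $\epsilon=\|V\|_{\mathrm F}$. All constants below are independent of $V$.

**1. One linear map per facet.** Let $F$ be a tie of size $n$. Add one more label to $F$, and let $S$ and $S'$ be the resulting $n\times n$ matrices of row differences for $W$ and $W'$. By general position, both are invertible for small $\epsilon$. The matrix $M_F=(S')^{-1}S$ equals $I+O(\epsilon)$, and $W'M_Fz-Wz$ is constant on $F$ for every $z$.

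**2. Gluing.** The open sets $\{\omega\in S^{n-1}:\arg\max W\omega\subseteq F\}$ cover the sphere. Fix a smooth partition of unity $(\chi_F)$ with compact supports inside these sets. By compactness, there is $a>0$ such that, on the support of $\chi_F$, every label outside $F$ trails the largest logit by at least $a$. Define
$$\phi(z)=\sum_F\chi_F(z/|z|)\,M_Fz,\qquad\phi(0)=0.$$
Each map $z\mapsto\chi_F(z/|z|)z$ is Lipschitz. Hence $\phi-\mathrm{id}$ has Lipschitz constant $O(\epsilon)$, and $\phi$ is a homeomorphism for small $\epsilon$.

**3. The pointwise bound.** Fix $z\ne0$. Let $G$ be the intersection of all $F$ with $\chi_F(z/|z|)>0$. It contains every maximizer of $Wz$, and each label outside $G$ trails by at least $a|z|$. By Step 1, the vector $\beta(W'\phi(z)-Wz)$ is constant on $G$. Subtract that constant and call the result $\eta$. Then $\eta=0$ on $G$ and $\|\eta\|_\infty\le C\epsilon\beta|z|$.

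For small $\epsilon$ and $0\le t\le1$, the distribution $p_t=\operatorname{softmax}(\beta Wz+t\eta)$ has mass at most $Ne^{-a\beta|z|/2}$ outside $G$. Taylor's formula for log-sum-exp gives
$$\mathrm{KL}(p_0\|p_1)=\int_0^1(1-t)\operatorname{Var}_{p_t}(\eta)\,dt\le C\epsilon^2\beta^2|z|^2e^{-a\beta|z|/2}\le C'\epsilon^2e^{-a\beta|z|/4}.$$
This is (4). The density is bounded, so the expected divergence is at most $C\epsilon^2\beta^{-n}$.

**4. The matching lower bound.** By transversality,
$$\delta(W')^2=\min_A\big(\|W(I-A)\|_{\mathrm F}^2+\|VA\|_{\mathrm F}^2\big).$$
If $\epsilon\le\sigma$, then for every $A$,
$$\epsilon\le\|V(I-A)\|_{\mathrm F}+\|VA\|_{\mathrm F}\le\|W(I-A)\|_{\mathrm F}+\|VA\|_{\mathrm F}.$$
So $\delta(W')^2\ge\epsilon^2/2$, and (2) gives $\mathcal E_\beta(W')\ge c\epsilon^2\beta^{-n}$.

**5. Sample size.** Both processes produce the input $g(Z)$. By Step 3, the laws of $\ell$ independent labeled examples differ in KL divergence by at most $C\ell\epsilon^2\beta^{-n}$. A test with both error probabilities at most $1/4$ requires total variation distance at least $1/2$, and hence KL divergence at least $1/2$. Therefore $\ell\ge c\beta^{n}/\epsilon^2$, and $n=n'$. ∎
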